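# Half-Order Kernels: Characterizing Proper Local Scoring Rules of Every Order and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits a density without its normalizing constant, using a loss that reads a few derivatives of the model at each observation. Losses of this kind whose expectation is minimized by the true density are called proper local scoring rules. Their structure on the real line was found in 2012: up to a multiple of the log loss, a rule of order $2k$ is the Euler–Lagrange expression of a homogeneous kernel of order $k$. The same recipe yields rules in several variables, but it was not known to yield all of them at every order. We prove that it does, *for every order and dimension*, and also for data with a discrete label. The univariate argument uses only first-order optimality, which we show to be insufficient in every dimension $d\ge2$. Our proof uses convexity under mixing, by writing an arbitrary oscillation as an average of plane waves. As consequences, no proper local loss of order below four controls the Jacobian of the score, and for $d\ge2$ the log loss is essentially the only affine invariant proper local loss of any order.

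## 1 Introduction

Many statistical models specify a density only up to an intractable constant. Score matching [9] avoids this constant by replacing the log loss with
$$
\Delta\log q(x)+\tfrac12\|\nabla\log q(x)\|^2. \tag{1}
$$
This loss is *local*, since it depends on finitely many derivatives of $q$ at the observation. It is also *proper*, since the true density minimizes its expectation. To know what variants of score matching can achieve, one needs a description of all losses with these two properties.

The loss (1) has order two, and it is the negative variational derivative of $\int\|\nabla q\|^2/(2q)$. The integrand, called the *kernel*, has order one. Parry, Dawid and Lauritzen [14] showed that this pattern is universal on the real line: after removing a multiple of the log loss, every proper local rule comes from a homogeneous kernel of half its order. Ehm and Gneiting [6] gave a detailed characterization at order two, also on the line. In several variables the construction still works [5, 13], but to our knowledge the converse at general order has remained open.

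The univariate proof does not extend. It uses only that the true density is a *stationary point* of the expected loss. In dimension $d\ge2$, determinants produce stationary rules that have no half-order kernel. One must therefore show that the propriety *inequality* excludes every such rule, without having a list of them.

**Contributions.** We resolve this problem and draw two consequences for the design of losses.

- We prove that a local rule of order $m$ is proper if and only if it is generated by the log loss and a kernel of order $m/2$ with a convex associated functional (Theorem 1). The result holds in every dimension, allows a discrete label, and needs no growth or invariance conditions.
- We show that stationary rules of even order $m$ can require kernels of order at least $dm/(d+1)$ (Proposition 2). For $d\ge m$, stationarity alone thus guarantees no reduction at all.
- We deduce that a proper rule of order $m$ controls at most $m/2$ derivatives of the log density (Corollary 1).
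- We prove that for $d\ge2$ there is no affine invariant version of score matching, of any order (Theorem 2).

## 2 Preliminaries and Background

Let $\Omega\subseteq\mathbb R^d$ be open and nonempty. An observation is a pair $(h,x)\in\{1,\dots,H\}\times\Omega$, where $h$ is a label. Unlabeled data correspond to $H=1$.

Let $\mathcal U$ be the set of smooth maps $q=(q^1,\dots,q^H):\Omega\to(0,\infty)^H$, and let $\mathcal V=C_c^\infty(\Omega;\mathbb R^H)$. We write $\langle u,v\rangle=\sum_h\int u^hv^h$ and call $\sum_h\int v^h$ the *mass* of $v$. A *density* is an element of $\mathcal U$ of mass one.

Derivatives are indexed by $\mu=(h,\alpha)$ with $\alpha\in\mathbb N^d$. We set $q_\mu=\nabla^\alpha q^h$ and $|\mu|=|\alpha|$, and $\mu+i$ denotes $\mu$ with $\alpha_i$ raised by one. A *local function* is a smooth function $f(x,y)$ of $x\in\Omega$ and finitely many real variables $y_\mu$, restricted only by $y_{h,0}>0$. Its *order* is the largest $|\mu|$ on which it depends, or zero if there is none. We write $f[q](x)=f(x,(q_\mu(x))_\mu)$ and $\partial_\mu=\partial/\partial y_\mu$. The total derivatives and the Euler–Lagrange operator are
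$$
D_i=\frac{\partial}{\partial x_i}+\sum_\mu y_{\mu+i}\,\partial_\mu,\qquad E^h(f)=\sum_\alpha(-D)^\alpha\,\partial_{h,\alpha}f .
$$
The derivative of $\int f[q]$ in a direction $v\in\mathcal V$ is $\langle v,E(f)[q]\rangle$, and $E(D_if)=0$.

### 2.1 Local scoring rules

**Definition 1 (Proper and stationary rules).** A *local scoring rule* is a tuple $S=(S^1,\dots,S^H)$ of local functions, where $S^h[q](x)$ is the loss of the model $q$ at $(h,x)$. For densities with $q-p\in\mathcal V$, its *regret* is
$$
\mathcal R(p,q)=\langle p,\,S[q]-S[p]\rangle .
$$
The rule is *proper* if $\mathcal R\ge0$. It is *stationary* if $\frac{d}{dt}\mathcal R(p,p+tv)$ vanishes at $t=0$ for every density $p$ and every $v\in\mathcal V$ of mass zero.

Every proper rule is stationary.

**Remark 1.** Propriety is usually defined relative to a class of densities. Suppose that a nonempty class of smooth positive densities is closed under compactly supported changes. Any pair in Definition 1 can be moved into the class by altering both densities away from the support of $q-p$, which leaves the regret unchanged. Our necessary conditions therefore hold for every such class.

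**Definition 2 (Kernel).** A *kernel* is a local function with $\phi(x,ty)=t\phi(x,y)$ for all $t>0$. A pair $(c,\phi)$ with $c\in\mathbb R$ *generates* the rule
$$
S^h=-c\log y_{h,0}-E^h(\phi). \tag{2}
$$
Let $\Phi=c\sum_hy_{h,0}\log y_{h,0}+\phi$. The pair has a *convex functional* if, for all $q\in\mathcal U$ and $v\in\mathcal V$, the map $t\mapsto\int(\Phi[q+tv]-\Phi[q])$ is convex on the interval where $q+tv\in\mathcal U$.

The term $E(\phi)$ is unchanged when $q$ is multiplied by a constant, so it can be evaluated for unnormalized models.

**Problem setting.** Given $d$, $H$ and $m$, determine whether every proper local rule of order $m$ is generated by a kernel of order $m/2$.

### 2.2 Related Work

The closest results concern $d=H=1$. Parry, Dawid and Lauritzen [14] derive (2) for stationary rules, lower the order of the kernel by subtracting total derivatives, and exclude odd orders. Ehm and Gneiting [6, Theorem 3.2] characterize the proper rules of order two through first-order kernels with a concave functional, in the opposite sign convention. They also control boundary terms on an explicit class of densities. Order zero is due to Bernardo [3].

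**Several variables.** Ehm [5] and Parry [13] construct multivariate rules from kernels, and Shetty et al. [17] study second-order rules on convex domains. These works give sufficient conditions for propriety. Discrete sample spaces are treated in [4]. The general correspondence between proper rules and convex functionals is described in [8, 18]. It does not bound the order of a kernel.

**Lagrangians of low order.** Lowering the order of a Lagrangian is a classical problem in the calculus of variations [1, 2, 16]. Polynomial dependence on the highest derivatives appears in Anderson and Duchamp [2]. The grading by weight and the bicomplex that we use come from Anderson [1]. Lemmas 1 and 4 belong to this theory, and we prove them in the form that we need. The new step is Lemma 3, where convexity removes the obstruction to lowering the order. Our stationary examples are built from Olver's hyperjacobians [12].

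**Affine invariance.** Kanamori and Fujisawa [10] characterize affine invariant divergences within a family of composite scores built from integrals of functions of the density. Their family does not involve derivatives.

## 3 Halving the Order of the Kernel via Mixtures

Write $S'_qv=\frac{d}{dt}S[q+tv]\big|_{t=0}$ and $Q_q(v)=-\langle v,S'_qv\rangle$. If $(c,\phi)$ generates $S$, then $E^h(\Phi)=c-S^h$. Hence $Q_q(v)$ is the second derivative of the functional in Definition 2:
$$
Q_q(v)=c\sum_h\int\frac{(v^h)^2}{q^h}+\sum_{\mu,\nu}\int(\partial_\mu\partial_\nu\phi)[q]\,v_\mu v_\nu . \tag{3}
$$
We first collect the facts that require no order reduction. Part (i) adapts the argument of [14].

**Proposition 1.** *Let $S$ be a local scoring rule.*

*(i) $S$ is stationary if and only if some pair generates it. In that case one may use the kernel*
$$
L=-\sum_hy_{h,0}\,(S^h+c\log y_{h,0}), \tag{4}
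$$
*and, with $v=q-p$,*
$$
\mathcal R(p,q)=\int_0^1t\,Q_{p+tv}(v)\,dt. \tag{5}
$$

*(ii) A stationary rule is proper if and only if $Q_q(v)\ge0$ for all $q\in\mathcal U$ and $v\in\mathcal V$.*

*(iii) A proper rule has even order and $c\ge0$.*

The kernel (4) has the same order as $S$. Our main result removes half of its derivatives.

**Theorem 1.** *Let $d,H\ge1$, and let $S$ be a local scoring rule of order $m$. Then $S$ is proper if and only if $m$ is even and $S$ is generated by a pair $(c,\phi)$ with a convex functional, where $c\ge0$ and $\phi$ has order $m/2$. If $S$ does not depend explicitly on $x$, then $\phi$ can be chosen not to depend on $x$.*

No smaller order is possible, because $E$ at most doubles the order.

The proof is constructive. Let $m=2k\ge2$. We work with local functions that are polynomials in the variables $y_\mu$ with $|\mu|>k$, with coefficients of order at most $k$. Give each such $y_\mu$ the *weight* $|\mu|-k$, and give the coefficients weight zero. A function has *pure weight* $W$ if all its monomials have weight $W$. The functions of weight zero are exactly those of order at most $k$.

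Treat $z=(x,(y_\mu)_{|\mu|<k})$ as a parameter, and define the *frozen* operators
$$
\bar D_i=\sum_{|\mu|\ge k}y_{\mu+i}\,\partial_\mu,\qquad \bar E^h(f)=\sum_{|\alpha|\ge k}(-\bar D)^\alpha\,\partial_{h,\alpha}f .
$$
The operator $\bar D_i$ raises weight by one, while $D_i-\bar D_i$ preserves it.

**Algorithm 1 (Half-order kernel).**

*Input:* a proper rule $S$ of order $2k\ge2$. *Output:* a kernel of order $k$.

1. Let $L$ be the kernel (4).
2. While the highest weight $W$ in $L$ is positive:
   - Let $P$ be the part of $L$ of weight $W$.
   - Find kernels $B_1,\dots,B_d$ of pure weight $W-1$ with $P=\sum_i\bar D_iB_i$.
   - Replace $L$ by $L-\sum_iD_iB_i$.
3. Return $L$.

Lemma 1 shows that $L$ is a polynomial of the required kind. Lemma 4 constructs the $B_i$ whenever $\bar E(P)=0$. The main task is to prove this identity, and this is where mixtures enter.

The term $P$ measures the response of the functional to a small, rapid oscillation. On a plane wave the problem is one-dimensional, and the bound on the order of $S$ forces the response to vanish. Every trigonometric polynomial is an average of plane waves. By convexity, mixing the perturbed densities cannot raise the response, and it follows that the response is always zero.

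### 3.1 What the regret can control

**Corollary 1.** *Let $S$ be proper of order $2k$.*

*(i) For every compact $K\subset\Omega$ and $A>1$ there is a constant $C$ with the following property. Let $p,q$ be densities that agree outside $K$. Suppose that on $K$ their components are at least $1/A$ and their derivatives of orders $0,\dots,k$ are bounded by $A$. Then*
$$
\mathcal R(p,q)\le C\sum_{|\mu|\le k}\int(p_\mu-q_\mu)^2 .
$$

*(ii) For every density $p$ there are densities $q_n$ with $\mathcal R(p,q_n)\to0$ and*
$$
\int p^1\,\big|\partial_{x_1}^{k+1}(\log q_n^1-\log p^1)\big|\to\infty .
$$

The bound in (i) places no restriction on derivatives of orders $k+1,\dots,2k$, although the loss may depend on them nonlinearly.

**Remark 2.** The Jacobian of the score, $\nabla^2\log p$, is used in sampling and in causal discovery [11, 15]. By (ii), small regret under a proper local loss of order at most three never guarantees that it is accurate. The threshold is sharp. For $H=1$, the kernel $\sum_{1\le|\alpha|\le k}y_\alpha^2/y_0$ generates a rule of order $2k$ whose regret, by (5), is $\sum_\alpha\int p\,(p_\alpha/p-q_\alpha/q)^2$.

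### 3.2 Stationarity is not enough

**Proposition 2.** *Let $H=1$, $\Omega=\mathbb R^d$ with $d\ge2$, and let $m\ge2$ be even. There is a stationary rule of order $m$ such that every kernel generating it has order at least $dm/(d+1)$.*

For $d=m=2$ one can take $-q^{-2/3}\det\nabla^2(q^{1/3})$. By Theorem 1, adding any nonzero multiple of the rule in Proposition 2 to a proper rule of order at most $m$ destroys propriety.

## 4 On Affine Invariance

The Kullback–Leibler divergence ranks models in the same way in all linear coordinates. The regret of (1) depends on a choice of inner product. Since determinants of higher derivatives are invariant under volume-preserving linear maps, one might hope to remove this dependence by raising the order. We show that this is impossible.

**Definition 3 (Affine invariant rule).** Let $H=1$ and $\Omega=\mathbb R^d$. A rule is *affine invariant* if, for each affine map $T$ of determinant one, there is $\kappa(T)>0$ such that $\mathcal R(p\circ T,q\circ T)=\kappa(T)\,\mathcal R(p,q)$ for all pairs in Definition 1.

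**Theorem 2.** *Let $d\ge2$. A proper local rule of any order is affine invariant if and only if $S[q](x)=-c\log q(x)+a(x)$ for some $c\ge0$ and some smooth function $a$.*

Thus an affine invariant proper local rule that ignores the normalizing constant has zero regret identically. Propriety is again essential, since the stationary rules constructed for Proposition 2 are affine invariant.

## 5 Conclusion

Proper local scoring rules have the same structure in several variables as on the line. Each is a multiple of the log loss plus the variational derivative of a homogeneous functional of half its order. On the line this follows from stationarity, whereas in higher dimensions it requires convexity under mixing. The result determines how many derivatives a local loss must evaluate to control a given derivative of the log density, and it rules out affine invariant score matching.

### 5.1 Limitations and future work

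*Scope.* As in [14], the loss is a smooth function of its arguments and densities are positive. Nonlocal objectives, such as denoising losses, are not covered. Sufficiency in Theorem 1 concerns pairs that agree outside a compact set. Other pairs require the usual vanishing of boundary terms [6].

*Convexity.* As in [6], the condition in Theorem 1 is convexity of a functional. We do not claim that the kernel can be chosen pointwise convex.

*Stationary rules.* For $H=1$ and even $m$, the worst-case order of a minimal kernel lies between $\lceil dm/(d+1)\rceil$ and $m$. We have not determined it for $2\le d<m$.

## Appendix A: Detailed Proofs

"Periodic" means $2\pi$-periodic in each variable, and $\operatorname{avg}$ is the average over a period. We use the following standard facts.

- **Prescribed derivatives.** Finitely many derivatives at a point can be prescribed for a smooth periodic function, and also for a density if the prescribed values of order zero are positive.
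- **Averaging.** If $f(x,\theta)$ is continuous and periodic in $\theta$, then $\int_Kf(x,nx)\,dx\to\int_K\operatorname{avg}_\theta f(x,\theta)\,dx$ on every cube $K$.
- **Nullstellensatz** [7]. If a complex polynomial vanishes on the common zeros of an ideal, then some power of it lies in the ideal.
- **Koszul exactness** [7, Chapter 17]. Let $\ell_1,\dots,\ell_d$ be linearly independent linear forms in a real polynomial ring. On the exterior algebra over this ring with generators $\tau_1,\dots,\tau_d$, multiplication by $\sum_i\ell_i\tau_i$ defines a complex that is exact in degrees $0,\dots,d-1$.

### A.1 Proof of Proposition 1

**Part (i).** Integration by parts gives $\langle q,S'_qv\rangle=\langle\Lambda[q],v\rangle$, where
$$
\Lambda^h=\sum_{g,\alpha}(-D)^\alpha\big(y_{g,0}\,\partial_{h,\alpha}S^g\big).
$$
Suppose that $S$ is stationary. For each density $p$, the function $\Lambda[p]$ is orthogonal to all $v\in\mathcal V$ of mass zero, so $\Lambda^h[p](x)$ is constant in $(h,x)$. Given two densities, there is a third that agrees with the first near one point and with the second near another. The constant is therefore independent of $p$. Calling it $-c$, we obtain $\Lambda^h\equiv-c$ as a local function.

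By the product rule, $E^h(\sum_gy_{g,0}S^g)=S^h+\Lambda^h=S^h-c$. Thus (2) holds with the function $L$ in (4), and $S$ is an Euler–Lagrange expression. Equality of mixed derivatives shows that $\langle w,S'_qv\rangle$ is symmetric in $v,w\in\mathcal V$. The differential operator $S'_q$ therefore equals its formal adjoint, and
$$
(S'_qq)^h=\Lambda^h[q]=-c. \tag{6}
$$
This says that $S^h+c\log y_{h,0}$ is homogeneous of degree zero. Hence $L$ is a kernel.

Conversely, suppose that a pair generates $S$. Then $S'_q$ is symmetric, and $(S'_qq)^h=-c$ by homogeneity. So $\langle q,S'_qv\rangle=0$ whenever $v$ has mass zero, which is stationarity. With $p_t=p+tv$ we also get
$$
\frac d{dt}\mathcal R(p,p_t)=\langle p_t-tv,\,S'_{p_t}v\rangle=t\,Q_{p_t}(v),
$$
which proves (5).

**Part (ii).** Sufficiency follows from (5). If $S$ is proper, applying (5) to small multiples of $v$ gives $Q_p(v)\ge0$ for densities $p$ and directions $v$ of mass zero.

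Now let $q\in\mathcal U$ and $v\in\mathcal V$ be arbitrary. Choose a closed ball in $\Omega\setminus\operatorname{supp}v$, and choose $w\in\mathcal V$ supported in its interior with the same mass as $v$. Fix a small positive constant vector $b$. For all small $\varepsilon>0$ there is a density $p_\varepsilon$ equal to $\varepsilon q$ near $\operatorname{supp}v$ and to $b$ on the ball. Since $S'_{\varepsilon q}=\varepsilon^{-1}S'_q$,
$$
Q_{p_\varepsilon}(\varepsilon v-\varepsilon w)=\varepsilon\,Q_q(v)+\varepsilon^2Q_b(w). \tag{7}
$$
The left side is nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $Q_q(v)\ge0$.

**Part (iii).** Take $\chi\in C_c^\infty(\Omega)$ equal to one on an open ball, and a nonzero $w\in\mathcal V$ with nonnegative components supported in that ball. Put $q_t=\mathbf 1+tw$. By (6) and locality, $Q_{q_t}(\chi q_t)$ equals a constant plus $ct$ times the mass of $w$. It is nonnegative for all $t\ge0$, so $c\ge0$.

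Let $m$ be the order of $S$, and define the $H\times H$ matrix
$$
\sigma(\xi)_{gh}=-\mathrm i^{\,m}\sum_{|\alpha|=m}\xi^\alpha\,\partial_{h,\alpha}S^g,\qquad\xi\in\mathbb R^d .
$$
For complex $v$, symmetry gives $-\langle\bar v,S'_qv\rangle=Q_q(\operatorname{Re}v)+Q_q(\operatorname{Im}v)\ge0$. Take $v=\chi(x)e^{\mathrm in\xi\cdot x}a$, with $a\in\mathbb C^H$ and any real $\chi\in C_c^\infty(\Omega)$. Dividing by $n^m$ and letting $n\to\infty$ gives $\int\chi^2\,a^*\sigma(\xi)[q]\,a\ge0$. Hence, pointwise,
$$
a^*\sigma(\xi)\,a\ge0 . \tag{8}
$$
If $m$ were odd, then $\sigma(-\xi)=-\sigma(\xi)$ would give $a^*\sigma(\xi)a=0$ for all complex $a$. This forces $\sigma\equiv0$, contrary to the definition of $m$. ∎

### A.2 Proof of Theorem 1

The proof rests on four lemmas. Throughout, $k\ge1$ and weights are as in Section 3.

**Lemma 1.** *A stationary rule of order $2k$ is a polynomial in the variables $y_\mu$ with $|\mu|>k$, whose coefficients are local functions of order at most $k$.*

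*Proof.* Let $S''_q$ be the second derivative of $q\mapsto S[q]$. Since $S$ is an Euler–Lagrange expression, $\langle u,S''_q(v,w)\rangle$ is symmetric in $u,v,w\in\mathcal V$. By locality, it is enough that one of the three has compact support.

Fix labels $g,h$, and let $\mathbf e_g,\mathbf e_h$ be the corresponding unit vectors of $\mathbb R^H$. Take $u=\chi\mathbf e_g$ with $\chi\in C_c^\infty(\Omega)$, and take $v=e^{\xi\cdot x}\mathbf e_h$ and $w=e^{-\xi\cdot x}\mathbf e_h$. Exchanging $u$ and $v$ gives
$$
\int\chi\sum_{\alpha,\beta}\xi^\alpha(-\xi)^\beta\,(\partial_{h,\alpha}\partial_{h,\beta}S^g)[q]=\int\sum_{\alpha,\beta}(\nabla^\alpha\chi)\,(-\xi)^\beta\,(\partial_{g,\alpha}\partial_{h,\beta}S^h)[q].
$$
The right side has degree at most $2k$ in $\xi$. In indeterminates $(t_\alpha)_{|\alpha|\le2k}$, define
$$
\pi_\gamma(t)=\sum_{\alpha+\beta=\gamma}(-1)^{|\beta|}t_\alpha t_\beta .
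$$
As $\chi$ and $q$ are arbitrary, the constant-coefficient operator $\pi_\gamma((\partial_{h,\alpha})_\alpha)$ annihilates $S^g$ whenever $|\gamma|>2k$.

Let $t$ be a common complex zero of these $\pi_\gamma$, and put $f(\xi)=\sum_\alpha t_\alpha\xi^\alpha$. Then $f(\xi)f(-\xi)$ has degree at most $2k$, so $f$ has degree at most $k$. Thus $t_\alpha=0$ for $|\alpha|>k$.

By the Nullstellensatz, there is $N$ such that $t_\alpha^N$ lies in the ideal generated by these $\pi_\gamma$ for every $|\alpha|>k$. Therefore $\partial_{h,\alpha}^NS^g=0$ for all such $\alpha$ and all $g,h$. Each of these variables ranges over $\mathbb R$, so Taylor's formula in one variable at a time proves the claim. ∎

**Lemma 2.** *Let $a_{\mu\nu}$ be finitely many smooth periodic functions. If $\int\sum a_{\mu\nu}v_\mu v_\nu\ge0$ for all $v\in C_c^\infty(\mathbb R^d;\mathbb R^H)$, then $\operatorname{avg}\sum a_{\mu\nu}v_\mu v_\nu\ge0$ for all smooth periodic $v$.*

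*Proof.* Apply the hypothesis to $\chi(x/n)v(x)$, where $\chi\in C_c^\infty$ and $\int\chi^2=1$, and divide by $n^d$. The terms in which a derivative falls on the cutoff are $O(1/n)$. The remaining terms converge to the stated average. ∎

**Lemma 3.** *Let $S$ be proper of order $2k$ and generated by $(c,L)$, where $L$ is a polynomial in the variables of order above $k$. Suppose that the highest weight in $L$ is $W\ge1$, and let $P$ be the part of $L$ of that weight. Then $\bar E(P)=0$.*

*Proof.* Fix a value of the parameter $z$, with base point $x_0$. For smooth $V:\mathbb R^d\to\mathbb R^H$, write $f\{V\}=f(z,(V_\mu)_{|\mu|\ge k})$. For periodic $V$, put
$$
G(V)=\operatorname{avg}P\{V\}.
$$
The derivative of $G$ in a periodic direction $v$ is $\operatorname{avg}\,v\cdot\bar E(P)\{V\}$. Also $G(0)=0$, because $W\ge1$.

**Step 1: $G$ is convex.** Let $T$ be the vector polynomial of degree below $k$ whose derivatives at $x_0$ are given by $z$. For periodic $V$ and compactly supported $v$, set
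$$
q_\varepsilon(x)=T(x)+\varepsilon^kV\Big(\frac{x-x_0}\varepsilon\Big),\qquad v_\varepsilon(x)=\varepsilon^kv\Big(\frac{x-x_0}\varepsilon\Big).
$$
For small $\varepsilon$, we have $v_\varepsilon\in\mathcal V$, and $q_\varepsilon$ agrees with an element of $\mathcal U$ near $\operatorname{supp}v_\varepsilon$. Proposition 1(ii) gives $Q_{q_\varepsilon}(v_\varepsilon)\ge0$.

Substitute $x=x_0+\varepsilon u$ in (3). The point $x$ and the derivatives of $q_\varepsilon$ of order below $k$ converge to $z$, uniformly for $u\in\operatorname{supp}v$. For $|\mu|\ge k$ we have $(q_\varepsilon)_\mu=\varepsilon^{k-|\mu|}V_\mu(u)$. For every $\mu$ we have $(v_\varepsilon)_\mu=\varepsilon^{k-|\mu|}v_\mu(u)$.

Consider the part of $L$ of weight $w$. Its terms in (3) with $|\mu|,|\nu|\ge k$ carry the factor $\varepsilon^{d-w}$, and its other terms are $O(\varepsilon^{d-w+1})$. The term containing $c$ is $O(\varepsilon^{d+2k})$. Therefore
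$$
0\le\lim_{\varepsilon\to0}\varepsilon^{W-d}\,Q_{q_\varepsilon}(v_\varepsilon)=\int\sum_{|\mu|,|\nu|\ge k}(\partial_\mu\partial_\nu P)\{V\}\,v_\mu v_\nu .
$$
By Lemma 2, the second derivative of $G$ is nonnegative at every periodic $V$ and in every periodic direction.

**Step 2: $\bar E(P)$ has order at most $2k$.** If $|\alpha|<k$, the term $(-D)^\alpha\partial_{h,\alpha}L$ has weight at most $W+|\alpha|<W+k$. If $|\alpha|\ge k$, then $\partial_{h,\alpha}$ lowers weight by $|\alpha|-k$. In this case the term has weight at most $W+k$, and its part of that weight is $(-\bar D)^\alpha\partial_{h,\alpha}P$. So $\bar E(P)$ is the part of $E(L)$ of weight $W+k$. By (2), $E(L)$ has order $2k$, and the claim follows.

**Step 3: $G$ vanishes on plane waves.** A *plane wave* is a map $V(x)=f(\xi\cdot x)\mathbf e_h$, with $\xi\in\mathbb Z^d\setminus\{0\}$ and $f$ smooth and periodic. Writing $t=\xi\cdot x$, we have
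$$
\bar E^h(P)\{V\}=\frac{d^k\rho}{dt^k},\qquad \rho=\sum_{|\alpha|\ge k}(-\xi)^\alpha\,\frac{d^{|\alpha|-k}}{dt^{|\alpha|-k}}\,(\partial_{h,\alpha}P)\{V\}.
$$
For fixed $z$, $\xi$ and $h$, the expression $\rho$ is a function of $f^{(k)},f^{(k+1)},\dots$. It has pure weight $W$ when $f^{(j)}$ is given weight $j-k$.

Suppose that this function is not identically zero. Since $W\ge1$, the highest derivative $f^{(j)}$ on which it depends has $j>k$. Then $d^k\rho/dt^k$ depends on $f^{(j+k)}$, with coefficient $\partial\rho/\partial f^{(j)}$. As $j+k>2k$, this contradicts Step 2.

Hence $\bar E^h(P)$ vanishes on $V$ and on all its multiples. Only the component $h$ of $V$ is nonzero, so $s\mapsto G(sV)$ has derivative zero. Thus $G(V)=0$.

**Step 4: mixing.** A trigonometric polynomial $V$ is a finite sum $V_1+\dots+V_N$ of plane waves. By Steps 1 and 3,
$$
G(V)\le\frac1N\sum_{j=1}^NG(NV_j)=0 .
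$$
The same holds for $-V$, while convexity gives $G(V)+G(-V)\ge2G(0)=0$. So $G(V)=0$.

Trigonometric polynomials are dense among smooth periodic functions in every $C^r$ norm, so $G\equiv0$. Differentiating gives $\bar E(P)\{V\}=0$ for all periodic $V$. Both $z$ and the derivatives of $V$ at a point are arbitrary, which proves the lemma. ∎

**Lemma 4.** *If $P$ has pure weight $W\ge1$ and $\bar E(P)=0$, then $P=\sum_i\bar D_iB_i$ for some $B_i$ of pure weight $W-1$. The same holds if some of the parameters in $z$ are fixed or omitted.*

*Proof.* Let $\mathcal A$ be the algebra of polynomials in the $y_\mu$ with $|\mu|>k$, with coefficients smooth in the parameters and in the $y_\mu$ with $|\mu|=k$. Form the exterior algebra over $\mathcal A$ on generators $\tau_1,\dots,\tau_d$ and $\theta_\mu$, where $\mu$ ranges over *all* indices. A monomial with $r$ factors $\tau$ and $s$ factors $\theta$ has *type* $(r,s)$. Give $\tau_i$ weight $-1$ and $\theta_\mu$ weight $|\mu|-k$.

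Extend $\bar D_i$ as a derivation by $\bar D_i\theta_\mu=\theta_{\mu+i}$ and $\bar D_i\tau_j=0$. Define two antiderivations by
$$
\mathsf d'=\sum_i\tau_i\wedge\bar D_i,\qquad \mathsf d''f=\sum_{|\mu|\ge k}(\partial_\mu f)\,\theta_\mu\quad(f\in\mathcal A),\qquad \mathsf d''\tau_i=\mathsf d''\theta_\mu=0 .
$$
Both preserve weight. Checking on functions and generators shows that both square to zero and that they anticommute. Put $\mathsf d=\mathsf d'+\mathsf d''$.

**Step 1: a $\mathsf d'$-closed form of type $(r,s)$, with $r<d$ and $s\ge1$, is $\mathsf d'$-exact.** For $r=0$ this means that the form is zero.

Define the *height* of a monomial as the sum of $|\mu|$ over its factors $\theta_\mu$. Let $\delta$ be the $\mathcal A$-linear part of $\mathsf d'$, which acts only on these factors. It raises height by one, while $\mathsf d'-\delta$ preserves height.

Identify $\theta_{h,\alpha}$ with $\mathbf e_h\otimes\xi^\alpha$. The span of products of $s$ such factors becomes the antisymmetric part of $(\mathbb R^H)^{\otimes s}\otimes\mathbb R[\xi^{(1)},\dots,\xi^{(s)}]$. The map $\delta$ becomes multiplication by $\sum_i\ell_i\tau_i$, where $\ell_i=\xi_i^{(1)}+\dots+\xi_i^{(s)}$. Antisymmetrization commutes with this map, so Koszul exactness passes to the antisymmetric part. It also survives tensoring with $\mathcal A$ over $\mathbb R$.

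Now let $\omega$ be $\mathsf d'$-closed, with greatest height $n$. Its part of height $n$ is $\delta$-closed, so it equals $\delta\eta$ for some $\eta$ of height $n-1$. Here $\eta=0$ if $n=0$ or $r=0$. The form $\omega-\mathsf d'\eta$ is closed and has only heights below $n$. Induction on $n$ proves the claim.

**Step 2: completing $P$ to a closed form.** Let $\mathrm{vol}=\tau_1\wedge\dots\wedge\tau_d$ and $\omega_0=P\,\mathrm{vol}$. Every form $\big((\bar D_if)\theta_\mu+f\theta_{\mu+i}\big)\wedge\mathrm{vol}$ is $\mathsf d'$-exact. Applying this repeatedly gives, modulo $\mathsf d'$-exact forms,
$$
\mathsf d''\omega_0\equiv\sum_h\bar E^h(P)\,\theta_{h,0}\wedge\mathrm{vol}=0 .
$$
So $\mathsf d''\omega_0=-\mathsf d'\omega_1$ for some $\omega_1$ of type $(d-1,1)$.

Suppose that $\mathsf d''\omega_{s-1}=-\mathsf d'\omega_s$, with $\omega_s$ of type $(d-s,s)$. Then $\mathsf d'\mathsf d''\omega_s=\mathsf d''\mathsf d''\omega_{s-1}=0$. If $s<d$, Step 1 gives $\omega_{s+1}$ with $\mathsf d''\omega_s=-\mathsf d'\omega_{s+1}$. If $s=d$, it gives $\mathsf d''\omega_d=0$.

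Thus $\omega=\omega_0+\dots+\omega_d$ satisfies $\mathsf d\omega=0$. Keeping only its part of weight $W-d$, which contains $\omega_0$, we may assume that $\omega$ has pure weight $W-d$.

**Step 3: finding a primitive.** Change generators to $\tau_i$, the forms $\mathsf dy_\mu=\theta_\mu+\sum_iy_{\mu+i}\tau_i$ for $|\mu|\ge k$, and
$$
\vartheta_\mu=\theta_\mu+\sum_iy_{\mu+i}\tau_i\quad(|\mu|=k-1),\qquad\vartheta_\mu=\theta_\mu\quad(|\mu|<k-1).
$$
We have $\mathsf df=\sum_{|\mu|\ge k}(\partial_\mu f)\,\mathsf dy_\mu$. Using $\sum_{i,j}y_{\mu+i+j}\,\tau_i\wedge\tau_j=0$, we also find
$$
\mathsf d\vartheta_\mu=0\quad(|\mu|=k-1),\qquad \mathsf d\vartheta_\mu=\sum_i\tau_i\wedge\vartheta_{\mu+i}\quad(|\mu|<k-1).
$$
So the real exterior algebra $\mathcal B$ on the $\tau_i$ and $\vartheta_\mu$ is closed under $\mathsf d$. The whole complex is the tensor product of the de Rham complex in the variables $(y_\mu)_{|\mu|\ge k}$ with $\mathcal B$.

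These variables range over $\mathbb R$, because $k\ge1$. We can therefore apply the homotopy of the Poincaré lemma to the first factor. For $b\in\mathcal B$, set
$$
\mathsf K\big(f\,\mathsf dy_{\mu_1}\cdots\mathsf dy_{\mu_r}\,b\big)=\Big(\int_0^1t^{r-1}f(z,ty)\,dt\Big)\sum_{j=1}^r(-1)^{j-1}y_{\mu_j}\,\mathsf dy_{\mu_1}\cdots\widehat{\mathsf dy_{\mu_j}}\cdots\mathsf dy_{\mu_r}\,b,
$$
with $\mathsf K=0$ when $r=0$. This operator keeps coefficients in $\mathcal A$ and preserves weight. It satisfies $\mathsf{dK}+\mathsf{Kd}=\mathrm{id}-\Pi$, where $\Pi$ sets $y_\mu$ and $\mathsf dy_\mu$ to zero for all $|\mu|\ge k$.

Each generator of $\mathcal B$ has weight at most $-1$. Every monomial of the $d$-form $\Pi\omega$ therefore has weight at most $-d$. But $\Pi\omega$ has pure weight $W-d>-d$, so it is zero. Hence $\omega=\mathsf d\mathsf K\omega$.

Comparing parts of type $(d,0)$ gives $\omega_0=\mathsf d'\eta$, where $\eta$ is the part of $\mathsf K\omega$ of type $(d-1,0)$. Its coefficients have weight $(W-d)+(d-1)=W-1$. Up to sign, they are the required $B_i$. The parameters were never differentiated or rescaled, which gives the last assertion. ∎

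*Proof of Theorem 1.* If a pair with a convex functional generates $S$, then $Q\ge0$ by (3). So $S$ is proper by Proposition 1.

Conversely, let $S$ be proper. By Proposition 1, its order is $m=2k$, and it is generated by $(c,L)$ with $c\ge0$ and $L$ as in (4). If $k=0$, take $\phi=L$. Otherwise, Lemma 1 shows that $L$ is a polynomial in the variables of order above $k$.

Suppose that its highest weight is $W\ge1$, and let $P$ be the part of that weight. Rescaling $y$ preserves weights, so $P$ is a kernel. By Lemma 3, $\bar E(P)=0$. Apply Lemma 4 with the parameter $y_{1,0}$ fixed at one, and extend the resulting functions by
$$
B_i(x,y)=y_{1,0}\,B_i(x,y/y_{1,0}).
$$
The $B_i$ are kernels of pure weight $W-1$. Since $\bar D_i$ does not differentiate $y_{1,0}$ and preserves homogeneity, the identity $P=\sum_i\bar D_iB_i$ holds everywhere. Consequently,
$$
L-\sum_iD_iB_i=(L-P)-\sum_i(D_i-\bar D_i)B_i
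$$
is a kernel of weight at most $W-1$, with the same Euler–Lagrange expression as $L$.

Repeating this step at most $W$ times yields a kernel $\phi$ of order at most $k$. Its order is exactly $k$, since $S$ has order $2k$. The pair $(c,\phi)$ has a convex functional by (3) and Proposition 1(ii). If $S$ does not depend on $x$, omit $x$ from the parameters throughout. ∎

### A.3 Proof of Corollary 1

For (i), insert (3) into (5), using the kernel from Theorem 1. On $K$, the derivatives of $p+t(q-p)$ of order at most $k$ stay in a fixed compact subset of the domain of $\phi$. The coefficients in (3) are bounded there, which gives the inequality.

For (ii), take a nonzero $\chi\in C_c^\infty(\Omega)$ and set
$$
q_n=p+n^{-k-3/2}\,\partial_{x_1}\big(\chi(x)\sin(nx_1)\big)\,\mathbf e_1 .
$$
The perturbation has mass zero, and its derivatives of order at most $k$ are $O(n^{-1/2})$. Thus $q_n$ is a density for large $n$, and $\mathcal R(p,q_n)=O(1/n)$ by (i). The chain rule gives
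$$
\partial_{x_1}^{k+1}(\log q_n^1-\log p^1)=n^{1/2}\,\frac{\chi(x)\sin^{(k+2)}(nx_1)}{p^1(x)}+O(1)
$$
on $\operatorname{supp}\chi$. By averaging, the integral in (ii) grows like $n^{1/2}$. ∎

### A.4 Proof of Proposition 2

Define the multilinear operator
$$
J(u_1,\dots,u_d)(x)=\det\big(\nabla_{x^{(1)}},\dots,\nabla_{x^{(d)}}\big)^m\,\prod_{j=1}^du_j(x^{(j)})\,\Big|_{x^{(1)}=\dots=x^{(d)}=x}.
$$
Each of its terms differentiates each argument exactly $m$ times. Put $I(u_0,\dots,u_d)=\int u_0\,J(u_1,\dots,u_d)$.

In Fourier variables, $I$ has the multiplier $\mathrm i^{\,dm}\det(\xi_1,\dots,\xi_d)^m$ on the set $\xi_0+\dots+\xi_d=0$. On this set, permuting $\xi_0,\dots,\xi_d$ changes the determinant at most by a sign. Since $m$ is even, $I$ is symmetric on test functions. By locality, it is symmetric whenever one argument has compact support.

Let $u=q^{1/(d+1)}$ and $L[q]=u\,J(u,\dots,u)$. This is a kernel. By symmetry of $I$, the pair $(0,L)$ generates
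$$
S[q]=-u^{-d}J(u,\dots,u).
$$
The rule is stationary by Proposition 1. The computation below shows that $J(u,\dots,u)$ is not identically zero, so $S$ has order $m$. Affine maps of determinant one commute with $J$, so $S$ is affine invariant.

Suppose that $(c,\phi)$ also generates $S$, with $\phi$ of order $r$. Homogeneity forces $c=0$, so $E(\phi)=E(L)$. Integrating along the segment from $1$ to $q$ gives
$$
\int L[q]=\int(\phi[q]-\phi[1])\qquad\text{for } q\in\mathcal U \text{ with } q-1\in\mathcal V. \tag{9}
$$

Let $V(x)=\sum_j\cos x_j+\cos(x_1+\dots+x_d)$. Choose a nonzero $\chi\ge0$ in $C_c^\infty$ with $\chi\le1/(2d+2)$. Put $w_n=n^{-r}\chi(x)V(nx)$ and $q_n=(1+w_n)^{d+1}$. The functions $q_n$ are bounded below, equal one outside a fixed compact set, and have bounded derivatives up to order $r$. So the right side of (9) stays bounded.

The operator $J$ vanishes when an argument is constant. By symmetry and averaging, the left side of (9) is
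$$
I(w_n,\dots,w_n)=n^{dm-(d+1)r}\Big(\int\chi^{d+1}\cdot\operatorname{avg}\big(V\,J(V,\dots,V)\big)+o(1)\Big).
$$
The average equals $\mathrm i^{\,dm}\,2^{-d-1}\sum\det(\xi_1,\dots,\xi_d)^m$, where the sum runs over frequencies $\xi_0,\dots,\xi_d$ of $V$ that add to zero. Every summand is nonnegative. The summand in which $\xi_1,\dots,\xi_d$ are the coordinate vectors equals one. The average is therefore nonzero, and boundedness forces $(d+1)r\ge dm$. ∎

### A.5 Proof of Theorem 2

The rule $-c\log q+a$ has regret $c\,\mathrm{KL}(p\|q)$, which is affine invariant. Conversely, let $S$ be proper and affine invariant.

**Step 1: normalization.** If $\mathcal R\equiv0$, we may take $\kappa\equiv1$. Otherwise $\kappa$ is a homomorphism from $\mathrm{SL}_d(\mathbb R)\ltimes\mathbb R^d$ to $(0,\infty)$. For $d\ge2$ this group equals its commutator subgroup, so again $\kappa\equiv1$.

By (5), $Q_{q\circ T}(v\circ T)=Q_q(v)$ for densities $q$ and directions of mass zero. Equation (7) extends this to all $q\in\mathcal U$ and $v\in\mathcal V$. Polarization then gives $S'_{q\circ T}(v\circ T)=(S'_qv)\circ T$, which by locality holds for all smooth $v$.

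Subtract the function $a=S[1]$ from $S$. This does not change the regret. Integrating the last identity along the segment from $1$ to $q$ now gives
$$
S[q\circ T]=S[q]\circ T,\qquad S[1]=0 .
$$
Taking translations shows that $S$ does not depend explicitly on $x$. The homogeneous part $S_0=S+c\log y_0$ satisfies the same identity and vanishes on constants. It remains to show that $S$ has order zero, since then $S_0\equiv0$.

**Step 2: $S_0$ vanishes on positive plane waves.** Let $q(x)=f(\xi\cdot x)>0$, and fix $x_0$. Since $d\ge2$, for each $\varepsilon>0$ there is an affine map $T_\varepsilon$ of determinant one that fixes $x_0$ and satisfies
$$
\xi\cdot(T_\varepsilon x-x_0)=\varepsilon\,\xi\cdot(x-x_0).
$$
We have $S_0[q](x_0)=S_0[q\circ T_\varepsilon](x_0)$. As $\varepsilon\to0$, the derivatives of $q\circ T_\varepsilon$ at $x_0$ tend to those of a constant. Hence $S_0[q](x_0)=0$.

**Step 3: a mixture of plane waves.** Suppose that $S$ has order $2k\ge2$. By Theorem 1 it has a kernel $\phi$ of order $k$ that does not depend on $x$. For positive periodic $q$, put
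$$
F(q)=\operatorname{avg}\big(c\,q\log q+\phi[q]\big).
$$
This functional is convex by (3) and Lemma 2. Euler's identity and integration by parts give $\operatorname{avg}\phi[q]=-\operatorname{avg}\,q\,S_0[q]$. By Step 2,
$$
F(q)=c\operatorname{avg}(q\log q)\qquad\text{for every positive plane wave } q. \tag{10}
$$

Computing the terms of order $2k$ in (2) shows that the quantity in (8) is
$$
\sigma(y,\xi)=\sum_{|\alpha|=|\beta|=k}\xi^{\alpha+\beta}\,\partial_\alpha\partial_\beta\phi(y)\ge0 .
$$
It is not identically zero, it is homogeneous in $y$, and it is polynomial in $\xi$. So we can choose $y$ with $y_0=1$ and $\xi\in\mathbb Z^d$ such that $\sigma(y,\xi)>0$.

Powers of integer linear forms span all polynomials. The Taylor polynomial determined by $y$ can thus be written as $1+\sum_{j=1}^Nb_j(\eta_j\cdot x)^{n_j}$, with $N\ge1$, $\eta_j\in\mathbb Z^d\setminus\{0\}$ and $n_j\ge1$. Choose smooth positive periodic functions $f_j$ equal to $1+2Nb_jt^{n_j}$ near $t=0$, and set
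$$
q(x)=\frac12+\frac1{2N}\sum_{j=1}^Nf_j(\eta_j\cdot x).
$$
The derivatives of $q$ at the origin, up to order $k$, are given by $y$.

For $|t|\le\frac14$, the function $q+t\cos(n\xi\cdot x)$ is a mixture of the positive plane waves $1+2t\cos(n\xi\cdot x)$ and $f_j(\eta_j\cdot x)$. By (10) and convexity, there is a constant $C$, independent of $t$ and of the integer $n\ge1$, such that
$$
F\big(q+t\cos(n\xi\cdot x)\big)\le C .
$$
Fix $s\in\mathbb R$. For large $n$, convexity between $t=0$ and $t=\pm\frac14$ gives
$$
F\big(q+sn^{-k}\cos(n\xi\cdot x)\big)\le F(q)+4|s|\,n^{-k}\big(C-F(q)\big). \tag{11}
$$

**Step 4: contradiction.** The derivatives of the perturbation in (11) of order below $k$ tend to zero uniformly. Because $\phi$ has order $k$, averaging shows that the left side of (11) converges to
$$
g(s)=\operatorname{avg}_x\operatorname{avg}_\theta\Big[c\,q\log q+\phi\big((q_\alpha)_{|\alpha|<k},\,(q_\alpha+s\,\xi^\alpha\cos\theta)_{|\alpha|=k}\big)\Big].
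$$
So (11) gives $g(s)\le F(q)=g(0)$ for all $s$, and hence $g''(0)\le0$. On the other hand,
$$
g''(0)=\tfrac12\operatorname{avg}_x\,\sigma\big((q_\alpha(x))_{|\alpha|\le k},\,\xi\big)>0,
$$
because the integrand is continuous, nonnegative, and positive at the origin. This contradiction shows that $S$ has order zero. ∎
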